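\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rdim}{\mathrm{rdim}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\trace}{\mathrm{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension Independent Private Learning under Convex Constraints}
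\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Marinov and Zhang showed that the cost of privacy in unconstrained smooth convex learning is controlled by the trace of the Hessian instead of the dimension $d$. They asked whether such bounds exist when the model must lie in a convex set $\cP$. We give two answers, both valid for every closed convex set. First, a single pass algorithm attains their rate plus $O(\sqrt{\omega/(n\epsilon)})$, and this term cannot be improved in general. For symmetric $\cP$, the number $\omega$ is the Gaussian width of the intersection of $\cP$ with its polar. Second, a geometric quantity, the rounding dimension of $\cP$, determines the sample complexity under pure privacy up to logarithmic and accuracy factors. It also decides exactly when dimension independence is possible under concentrated privacy. For example, nonnegativity constraints cost $\tilde\Theta(\ln d)$ samples at fixed accuracy, whereas methods that see only Gaussian-perturbed gradients, including projected DP-SGD, need nearly $\sqrt d$.
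\end{abstract}

\section{Introduction}

Let $S_n=\{z_1,\ldots,z_n\}$ be independent samples from an unknown distribution $\cD$, and let $\ell(w,z)$ be convex and Lipschitz in $w\in\R^d$. A learner must return a model $\hat w$ in a given closed convex set $\cP$ that contains the origin. It competes with the feasible models of bounded norm. With $B$ the Euclidean unit ball, its excess generalization error is
\[
\err(\hat w)=F(\hat w)-\min_{u\in U}F(u),\qquad F(w)=\E_{z\sim\cD}\,\ell(w,z),\qquad U=\cP\cap B .
\]
Without privacy, projected SGD has error $O(n^{-1/2})$ for every $\cP$ and $d$.

With privacy, the constraint matters. Suppose that the Hessian of $F$ is dominated by a matrix of trace $\tau$. For $\cP=\R^d$, \citet{mmz} proved a bound for DP-SGD which, after tuning the step size, reads
\begin{equation}\label{eq:mmz}
\E\,\err(\hat w)=\tilde O\big(n^{-1/2}+\tau^{1/3}(n\epsilon)^{-2/3}\big).
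\end{equation}
They left bounds of this kind for constrained problems open. Such bounds cannot hold for all $\cP$: when $\cP=B$, linear losses have $\tau=0$ and already require about $\sqrt d/\epsilon$ samples \citep{bst}. The problem is therefore to find which constraints allow a trace bound, and what replaces $d$ for the others.

Our first result extends \eqref{eq:mmz} to all $\cP$. Gaussian noise is harmless in directions where $\cP$ is very long, because it fits inside $\cP$ and the trace controls its effect. It is also harmless where $\cP$ is very thin, because projection removes it. We show that the noise splits into two such parts, at a price given by the width of a set that we call the core of $\cP$.

Our second result is a characterization. Private learning over $\cP$ is possible exactly when every point of $U$ can be randomly rounded to a point of $\cP$ with small bias, bounded variance in each direction, and little information about the original point. The best rounding may be far from Gaussian. This gives exponential improvements in the dependence on $d$ for nonnegativity constraints and for $\ell_1$ balls of large radius.

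\section{Related Work}

For general convex Lipschitz losses the optimal error under $(\epsilon,\delta)$-privacy is of order $n^{-1/2}+\sqrt{d\ln(1/\delta)}/(n\epsilon)$ \citep{bftt,fkt}. Without constraints, $d$ can be removed for generalized linear models \citep{jt,sstt,abgmu}, under a trace bound \citep{mmz}, and under restricted Lipschitz continuity \citep{li}. These methods return models of very large norm, which a constraint may forbid.

With constraints, $d$ has been replaced by the Gaussian width of the feasible set \citep{ttz,kj}, or by $\ln d$ at a price polynomial in the $\ell_1$ radius \citep{ttz,afkt}. Other results use public data to locate the gradients \citep{krrt}. These bounds need the feasible set, or at least $U$, to be small, or they need side information. In the examples tabulated in Section~\ref{sec:ex}, the width of $U$ is as large as $\sqrt d$.

We use several known ideas. Algorithm~\ref{alg:sgd} is a two-phase version of the localization method of \citet{fkt}; the growing feasible sets and the analysis through the core are new. The rounding dimension is inspired by the representation dimension of \citet{bns}, which characterizes pure private PAC learning. Their upper bound selects a good hypothesis from a random list. That step fails here, because a model of large norm can have a huge loss on examples too rare to be observed. Our replacement combines the exponential mechanism \citep{mt} with subsample-and-aggregate \citep{nrs} at many block sizes, using shrinking clipping intervals as in \citet{bdku}. The sparse roundings in our examples mix Maurey's sampling \citep{pisier} with the $\ell_2$ sampling used by \citet{chw}. Proposition~\ref{prop:approx} uses the correlated sampling technique of \citet{gkm}.

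\section{Main Results}

\begin{definition}
Two datasets are neighbors if they differ in one item. An algorithm $\cA$ is $(\epsilon,\delta)$-DP if $P(\cA(S)\in E)\le e^\epsilon P(\cA(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. It is $\epsilon$-DP if $\delta=0$. It is $\epsilon$-CDP (concentrated DP) if, for all neighbors and all $a>1$, the R\'enyi divergence of order $a$ between $\cA(S)$ and $\cA(S')$ is at most $a\epsilon^2/2$.
\end{definition}

We use the following facts from \citet{bs}. An $\epsilon$-DP algorithm is $\epsilon$-CDP, and an $\epsilon$-CDP algorithm is $(\epsilon^2/2+\epsilon\sqrt{2\ln(1/\delta)},\delta)$-DP. Adding $N(0,(\Delta/\epsilon)^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\epsilon$-CDP. If $\cA$ is $\epsilon$-CDP and $S,S'$ differ in $k$ items, then the divergence of order two is at most $k^2\epsilon^2$, so by Cauchy--Schwarz
\begin{equation}\label{eq:group}
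P(\cA(S)\in E)^2\le e^{k^2\epsilon^2}P(\cA(S')\in E).
\end{equation}
The single pass guarantee of \citet{mmz} is a CDP guarantee.

Throughout, $0<\epsilon\le1$, and $O(\cdot)$ hides absolute constants unless stated otherwise. We write $\Pi_C$ for Euclidean projection onto $C$, and $C^\circ=\{y:\sup_{x\in C}\ip xy\le1\}$ for the polar of $C$. The Gaussian width of $C$ is $\E\sup_{x\in C}\ip xZ$, where $Z\sim N(0,I)$.

\begin{assumption}\label{as:lip}
Every $\ell(\cdot,z)$ is convex, differentiable and $1$-Lipschitz on $\R^d$.
\end{assumption}
\begin{assumption}\label{as:trace}
There is a matrix $H$, unknown to the learner, with $\trace(H)\le\tau$ and $\nabla^2F(w)\preceq H$ for all $w$.
\end{assumption}
Both assumptions are in force in all upper bounds. For Lipschitz constant $G$ and comparators of norm at most $D$, apply the results to $\cP/D$ with trace $\tau D/G$, and multiply the error by $GD$.

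\subsection*{Single Pass Setting}

Define the closed convex sets
\[
\cS=\{x: c\pm x\in\cP\text{ for some }c\in B\},\qquad
\cW=\{c+x: c\in B,\ c\pm x\in\cP\}.
\]
The set $\cS$ is symmetric and consists of the feasible fluctuations. We have $U\subseteq\cW\subseteq\cP$. If $\cP=-\cP$, then $\cS=\cW=\cP$.

\begin{definition}
The \emph{core} of $\cP$ is $\cK=\cS\cap\cS^\circ$. It is a subset of $B$.
\end{definition}

\begin{algorithm}[h]
\KwIn{step sizes $\eta_1,\eta_2$ and a width bound $\omega$}
Let $m=\lfloor n/2\rfloor$, $\sigma_j=2\eta_j/\epsilon$, $r_j=6\omega\sigma_j$, $(t_1,t_2,t_3)=(1-r_1-r_2,\,1-r_2,\,1)$, $w_0=0$\;
\For{$j=1,2$}{
Let $x_0=w_{j-1}$\;
\For{$i=1,\ldots,m$}{
$x_i=\arg\min_{x\in t_j\cW}\ \eta_j\ell(x,z_{(j-1)m+i})+\frac12\|x-x_{i-1}\|^2$\;
}
Let $\bar w_j=\frac1m\sum_{i=0}^{m-1}x_i$ and $w_j=\Pi_{t_{j+1}\cW}(\bar w_j+\sigma_jZ_j)$, where $Z_j\sim N(0,I)$\;
}
\Return $w_2$
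\caption{Two-phase private SGD}\label{alg:sgd}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Let the core of $\cP$ have Gaussian width at most $\omega$, where $\omega>0$. Let $n\ge2$, $m=\lfloor n/2\rfloor$ and
\[
\gamma=\frac1{\sqrt m}+\frac{(1+\tau)^{1/3}}{(m\epsilon)^{2/3}}+\sqrt{\frac{\omega}{m\epsilon}} .
\]
If $\gamma\le1/16$, then Algorithm~\ref{alg:sgd} with $\eta_1=1/(\gamma m)$ and $\eta_2=1/m$ is $\epsilon$-CDP, returns a point of $\cP$, and satisfies $\E\,\err(w_2)=O(\gamma)$.
\end{theorem}

If $\gamma>1/16$, the output $0$ already has error $O(\gamma)$. The core of $\R^d$ is $\{0\}$, so Theorem~\ref{thm:sgd} recovers \eqref{eq:mmz}, with $1+\tau$ in place of $\tau$. If each loss is $L$-smooth and $\eta_1\le2/L$, the proximal steps may be replaced by ordinary projected gradient steps. The new term is sharp.

\begin{proposition}\label{prop:tight}
There is an absolute constant $C$ such that, whenever $\omega\ge1$ and $n\epsilon\ge C\omega$, some symmetric $\cP$ with core of width at most $2\omega$ has the following property. Every $\epsilon$-CDP algorithm with outputs in $\cP$ has $\E\,\err\ge\frac1{32}\sqrt{\omega/(n\epsilon)}$ on some distribution of linear losses.
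\end{proposition}

\subsection*{General Setting}

For a particular set, the core may overstate the difficulty. We now identify the exact quantity. Let $\cR$ be the set of probability measures $p$ on $\cP$ with $\E_{w\sim p}ww^\top\preceq64I$, and let $\mu(p)=\E_{w\sim p}w$.

\begin{definition}
An \emph{$\alpha$-rounding} of $u\in U$ is a measure $p\in\cR$ with $\|\mu(p)-u\|\le\alpha$. The \emph{rounding dimension} of $\cP$ is
\[
\rdim_\alpha(\cP)=\inf_q\ \sup_{u\in U}\ \inf\{\KL(p\|q): p\text{ is an $\alpha$-rounding of }u\},
\]
where $q$ ranges over probability measures on $\R^d$.
\end{definition}

This definition involves neither losses nor data. A net of $U$ gives $\rdim_\alpha\le d\ln(3/\alpha)$. For $\cP=\R^d$, the choices $q=N(0,I)$ and $p=N(u,I)$ give $\rdim_\alpha\le1/2$. A comparison of this kind with a Gaussian prior underlies the Langevin analysis of \citet{mmz}. The next theorem shows that some such prior is both sufficient and necessary.

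\begin{theorem}\label{thm:char}
Let $\cP\ni0$ be any closed convex set and let $0<\alpha\le1/40$.
\begin{enumerate}
\item[(a)] Put $\kappa=1+\rdim_\alpha(\cP)$. There is an $\epsilon$-DP algorithm with output $\hat w\in\cP$ for which
\[
n=O\left(\frac{\kappa\ln^2(\kappa/\alpha)}{\epsilon\,\alpha^{10}}\right)
\qquad\text{and}\qquad
\E\max\{\err(\hat w),0\}=O(\alpha+\tau\alpha^2).
\]
\item[(b)] Suppose an algorithm with $n$ samples and outputs in $\cP$ has $\E\,\err\le\alpha$ for every distribution of logistic losses $\ln(1+e^{\ip wx-b})$ with $\|x\|\le1$ and $|b|\le1$. Then
\[
\rdim_{16\alpha}(\cP)\le
\begin{cases}
n\epsilon+\ln(1/\alpha)&\text{if it is $\epsilon$-DP},\\
n^2\epsilon^2+2\ln(1/\alpha)&\text{if it is $\epsilon$-CDP}.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The losses in (b) satisfy our assumptions with $\tau=1/4$. Hence, under either DP or CDP, \emph{a family of constraint sets admits a dimension independent trace bound that tends to zero with $n$ if and only if $\rdim_\alpha$ is bounded on the family for every $\alpha>0$}. Under pure privacy the sample complexity is $\rdim/\epsilon$, up to logarithmic factors and the dependence on the accuracy.

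\subsection{Example: Standard constraint sets}\label{sec:ex}

An ellipsoid with semi-axes $a_i$ has its core inside $\{x:\sum_ix_i^2(a_i^2+a_i^{-2})\le2\}$. Theorem~\ref{thm:sgd} therefore applies with
\[
\textstyle\omega^2=2\sum_i\min\{a_i,1/a_i\}^2 .
\]
This can be small even when the ellipsoid and its polar both have width at least $\sqrt d$. The inclusion $\cK\subseteq\cP^\circ$ gives $\omega=\sqrt d/R$ for the ball $RB$ and $\omega=\sqrt{2\ln(2d)}/R$ for the box $[-R,R]^d$. In contrast, the core of the nonnegative orthant is all of $B$, so here Theorem~\ref{thm:char} is needed.

\begin{proposition}\label{prop:examples}
Fix $0<\alpha\le1/16$ and let $d,k\ge4$. Matrices carry the Frobenius norm. Up to constants depending only on $\alpha$:
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
$\cP$ & $1+\rdim_\alpha(\cP)$\\
\midrule
Euclidean ball of radius $R\ge1$ & $\Theta(1+d/R^2)$\\
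box $[-R,R]^d$ with $d^{-1/2}\le R\le1$ & $\Theta(1/R^2)$\\
nonnegative orthant & $\Theta(\ln d)$\\
$\ell_1$ ball of any radius & $O(\ln d)$\\
positive semidefinite $k\times k$ matrices & $\Omega(k)$ and $O(k\ln k)$\\
nuclear norm ball of $k\times k$ matrices, of any radius & $O(k\ln k)$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

At fixed accuracy and trace, pure private learning thus takes $\tilde\Theta(\ln d)/\epsilon$ samples over the orthant and $\tilde\Theta(k)/\epsilon$ over the semidefinite cone. Bounds in terms of the ambient dimension give $d/\epsilon$ and $k^2/\epsilon$. On the orthant, no choice of projection, mirror map or step size lets DP-SGD achieve this.

\begin{proposition}\label{prop:gauss}
Let $\cP$ be the orthant, with $d$ sufficiently large. Suppose an algorithm sees the data only through minibatch average gradients, the $t$-th perturbed by independent $N(0,\sigma_t^2I)$ noise, with the $\sigma_t$ fixed in advance. If $\sum_t\sigma_t^{-2}\le c\,d/\ln d$ for a suitable absolute constant $c>0$, then on some linear loss its error is at least $1/4$ with probability at least $1/2$.
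\end{proposition}

The usual calibration of DP-SGD has $\sum_t\sigma_t^{-2}=O(n^2\epsilon^2)$, so it needs $n\epsilon=\Omega(\sqrt{d/\ln d})$. When $\delta>0$, rounding removes $d$ entirely.

\begin{proposition}\label{prop:approx}
For the orthant and $0<\delta\le1/2$, an $(\epsilon,\delta)$-DP algorithm attains the error in Theorem~\ref{thm:char}(a) with $n=O(\alpha^{-8}\ln(1/\delta)/\epsilon)$.
\end{proposition}

\section{Analysis}

This section states the intermediate results and derives the two theorems from them. Their proofs are in Section~\ref{sec:proofs}.

\subsection{Proof of Theorem~\ref{thm:sgd}}

\subsubsection*{Convergence and DP Analysis}

The behavior of one phase is standard.

\begin{lemma}\label{lem:phase}
Condition on everything that precedes phase $j$. Then $\bar w_j$ has sensitivity at most $2\eta_j$, and for every $v\in t_j\cW$,
\[
\E F(\bar w_j)\le F(v)+\frac{\|w_{j-1}-v\|^2}{2\eta_jm}+\frac{\eta_j}2 .
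\]
\end{lemma}

\subsubsection*{Noise Analysis}

The following decomposition is nonlinear in $Z$. The algorithm never computes it.

\begin{proposition}\label{prop:split}
A vector $Z\sim N(0,I)$ can be written as $Z=X+Y+V$, where
\[
X\in6\omega\cS,\qquad \E X=0,\qquad \E XX^\top\preceq I,\qquad Y\in9\omega\cS^\circ,\qquad \E\|V\|^2\le\tfrac12 .
\]
\end{proposition}

It follows that the noisy projected iterate is close to a feasible point of small loss.

\begin{corollary}\label{cor:noise}
For $j=1,2$ there is a point $v_j\in t_{j+1}\cW$, determined by $\bar w_j$ and $Z_j$, such that
\[
\E F(v_j)\le\E F(\bar w_j)+r_j+\tau\sigma_j^2/2,\qquad \E\|w_j-v_j\|^2\le14r_j+\sigma_j^2 .
\]
\end{corollary}

\subsubsection*{Proof of Theorem~\ref{thm:sgd}}

Each phase is an $\epsilon$-CDP Gaussian mechanism by Lemma~\ref{lem:phase}. The phases use disjoint samples, so the algorithm is $\epsilon$-CDP. The definition of $\gamma$ gives
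\begin{equation}\label{eq:params}
\eta_2\le\eta_1\le\gamma,\qquad r_1\le12\gamma,\qquad(1+\tau)\sigma_1^2\le4\gamma,\qquad r_2=\gamma r_1,\qquad\sigma_2=\gamma\sigma_1 .
\end{equation}
In particular $t_1>0$. Let $u$ minimize $F$ on $U$. Apply Lemma~\ref{lem:phase} with $v=t_1u$ in the first phase and $v=v_1$ in the second. Combine this with Corollary~\ref{cor:noise} and the Lipschitz bounds $F(t_1u)\le F(u)+r_1+r_2$ and $F(w_2)\le F(v_2)+\|w_2-v_2\|$. We obtain
\[
\E\,\err(w_2)\le\frac1{2\eta_1m}+\frac{14r_1+\sigma_1^2}{2\eta_2m}+\sqrt{14r_2+\sigma_2^2}
+\sum_{j=1}^2\Big(\frac{\eta_j}2+2r_j+\frac{\tau\sigma_j^2}2\Big).
\]
Every term is $O(\gamma)$ by \eqref{eq:params}. \qed

\subsection{Proof of Theorem~\ref{thm:char}}

\subsubsection*{Rounding Analysis}

The definition of $\rdim$ allows the roundings of nearby points to be unrelated. We first choose them stably.

\begin{proposition}\label{prop:stable}
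There are $2\alpha$-roundings $p_u$ of the points $u\in U$ such that
\[
\KL(p_u\|p_{u'})\le\frac{\kappa}{2\alpha^2}\|u-u'\|^2\qquad\text{for all }u,u'\in U .
\]
\end{proposition}

In particular the $p_u$ are mutually absolutely continuous and depend continuously on $u$ in total variation. We fix jointly measurable densities $f_u=dp_u/dp_0$.

\subsubsection*{Generalization Analysis}

Let $u_*$ minimize $F(u)+\frac\alpha2\|u\|^2$ over $U$, so that $\err(u_*)\le\alpha/2$. For a sample $T$, define $\hat u(T)$ in the same way with the empirical loss on $T$ in place of $F$.

\begin{lemma}\label{lem:erm}
If $T\sim\cD^s$, then $\E\|\hat u(T)-u_*\|^2\le1/(\alpha^2s)$.
\end{lemma}

\begin{lemma}\label{lem:average}
Let $\hat p$ be a law on $\cP$ with $\E_{\hat p}ww^\top\preceq O(1)I$, at total variation distance $O(\alpha^2)$ from a $2\alpha$-rounding of $u_*$. Then the average $\hat w$ of $\lceil\alpha^{-2}\rceil$ independent draws from $\hat p$ satisfies $\E\max\{\err(\hat w),0\}=O(\alpha+\tau\alpha^2)$.
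\end{lemma}

\subsubsection*{DP Analysis}

It remains to sample privately from a law close to $p_{u_*}$. Sampling from $p_{\hat u(S_n)}$ is not private, since a divergence bound gives no pointwise control of densities. Algorithm~\ref{alg:sample} instead estimates $\ln f_{u_*}(w)$ from blocks of increasing size. Larger blocks are fewer, which raises the sensitivity of their average. They are also more accurate, so they can be clipped to a shorter interval. The two effects cancel.

\begin{algorithm}[h]
Let $A=\kappa/\alpha^4$, $\zeta=\alpha^2$, $J=\lceil\log_2(A/\zeta^2)\rceil$, $a_j=6JA2^{-j}/\zeta^2$, $L_0\equiv0$\;
Take $n_0=\lceil48J^2A/(\zeta^2\epsilon)\rceil$ samples\;
\For{$j=1,\ldots,J$}{
Form $m_j=\lfloor n_0/2^j\rfloor$ disjoint blocks $T_{j,b}$ of $2^j$ consecutive samples\;
For each $w$, clip the numbers $\ln f_{\hat u(T_{j,b})}(w)$ to $[L_{j-1}(w)-a_j,\,L_{j-1}(w)+a_j]$, and let $L_j(w)$ be their average over $b$\;
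}
\Return a draw from the normalization of the measure $\nu=\max\{e^{L_J},\zeta\}\,p_0$
\caption{Multilevel exponential mechanism}\label{alg:sample}
\end{algorithm}

\begin{proposition}\label{prop:sample}
Algorithm~\ref{alg:sample} is $\epsilon$-DP. On i.i.d.\ samples from $\cD$, the unconditional law $\hat p$ of its output satisfies $\TV(\hat p,p_{u_*})\le6\alpha^2$ and $\E_{\hat p}ww^\top\preceq1280I$.
\end{proposition}

For the converse, we show that a learner can meet one bias test and one variance test at a time.

\begin{lemma}\label{lem:test}
Let $u\in U$, $\|g\|\le1$, and $M\succeq0$ with $\trace(M)\le1$. An algorithm as in Theorem~\ref{thm:char}(b) has an input on which its output lies, with probability at least $\alpha$, in
\[
E(u,g,M)=\{w\in\cP:\ \ip g{w-u}\le8\alpha,\ \ w^\top Mw\le32,\ \ \|w\|^2\le224d\}.
\]
\end{lemma}

\subsubsection*{Proof of Theorem~\ref{thm:char}}

For (a), run Algorithm~\ref{alg:sample} on $\lceil\alpha^{-2}\rceil$ disjoint parts of the data and average the outputs. The result is $\epsilon$-DP, lies in $\cP$, and uses $O(\kappa J^2/(\epsilon\alpha^{10}))$ samples, where $J=O(\ln(\kappa/\alpha))$. Proposition~\ref{prop:sample} and Lemma~\ref{lem:average} bound its error.

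For (b), let $q$ be the output law on one fixed dataset, and let $k$ denote the claimed bound on $\rdim_{16\alpha}$. Any two datasets differ in at most $n$ items. By Lemma~\ref{lem:test} and group privacy (in the form \eqref{eq:group} for CDP), every set $E(u,g,M)$ has $q$-measure at least $e^{-k}$.

Fix $u$. Consider the probability measures $p$ on $\cP\cap\{\|w\|^2\le224d\}$ with $dp/dq\le e^k$. Their densities form a convex, weakly compact subset of $L^2(q)$. The function
\[
\Phi(p;g,M)=\E_{w\sim p}\left[\frac{\ip g{w-u}}{8\alpha}+\frac{w^\top Mw}{32}\right]
\]
is continuous and affine in $p$ and in $(g,M)$. For each $(g,M)$, conditioning $q$ on $E(u,g,M)$ gives an admissible $p$ with $\Phi\le2$. By the minimax theorem, a single $p$ has $\Phi\le2$ for all $(g,M)$. Taking $M=0$ gives $\|\mu(p)-u\|\le16\alpha$, and taking $g=0$ gives $p\in\cR$. Finally, $\KL(p\|q)\le k$. \qed

\section{Proofs of Technical Lemmas and Propositions}\label{sec:proofs}

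\subsection{Convergence}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
A proximal step moves a feasible point by at most $\eta_j$ and is nonexpansive. Changing one sample therefore changes every iterate by at most $2\eta_j$.

Write $\ell_i$ for the loss used in step $i$. Strong convexity of the proximal objective gives
\[
\eta_j(\ell_i(x_i)-\ell_i(v))\le\tfrac12\|x_{i-1}-v\|^2-\tfrac12\|x_i-v\|^2-\tfrac12\|x_i-x_{i-1}\|^2 .
\]
Also $\eta_j(\ell_i(x_{i-1})-\ell_i(x_i))\le\frac12\eta_j^2+\frac12\|x_i-x_{i-1}\|^2$. Add these inequalities, sum over $i$, and use $\E\ell_i(x_{i-1})=\E F(x_{i-1})$ and the convexity of $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
By Markov's inequality, the symmetric convex set $2\omega\cK^\circ$ has Gaussian measure at least $1/2$. Let $Z'$ be the projection of $Z$ onto it, and let $V=Z-Z'$. Gaussian isoperimetry gives $P(\|V\|>t)\le P(N(0,1)>t)$ for $t>0$. Hence $\E\|V\|^2\le1/2$.

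Put $k=3\omega$, $X=\Pi_{2k\cS}(Z')$ and $Y=Z'-X$. The map $Z\mapsto X$ is odd and $1$-Lipschitz. So $\E X=0$, and the Gaussian Poincar\'e inequality gives $\E XX^\top\preceq I$.

By the bipolar theorem, $\cK^\circ$ is the closure of $\mathrm{conv}(\cS\cup\cS^\circ)$. The point $Z'/k\in\frac23\cK^\circ$ is interior to $\cK^\circ$, so it lies in this convex hull. Thus $Z'=x'+y'$ for some $x'\in k\cS$ and $y'\in k\cS^\circ$. For every $s\in\cS$ we have $x'+ks\in2k\cS$, so the projection inequality gives $\ip Y{x'+ks-X}\le0$. Since $Y=y'-(X-x')$ and $X-x'\in3k\cS$,
\[
k\ip Ys\le\ip Y{X-x'}=\ip{y'}{X-x'}-\|X-x'\|^2\le3k^2 .
\]
Therefore $Y\in3k\cS^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The centers $c$ in the definition of $\cW$ lie in $U$. Taking midpoints shows $U-U\subseteq2\cS$. Hence $\cW-\cW\subseteq4\cS$.

Decompose $Z_j=X+Y+V$. Let $c\in B$ be the point of least norm with $c\pm X/(6\omega)\in\cP$, and set
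\[
v_j=\bar w_j+r_j\big(c+X/(6\omega)\big)=\bar w_j+r_jc+\sigma_jX\ \in\ t_j\cW+r_j\cW=t_{j+1}\cW .
\]
The term $r_jc$ changes $F$ by at most $r_j$. The vector $X$ is centered and independent of $\bar w_j$, so by Assumption~\ref{as:trace} the term $\sigma_jX$ raises $\E F$ by at most $\frac12\sigma_j^2\,\E X^\top HX\le\tau\sigma_j^2/2$.

Next, $w_j-v_j\in4\cS$, so $\sigma_j\ip Y{w_j-v_j}\le36\omega\sigma_j=6r_j$. By the projection inequality,
\[
\|w_j-v_j\|^2\le\ip{\bar w_j+\sigma_jZ_j-v_j}{w_j-v_j}\le6r_j+(\sigma_j\|V\|+r_j)\|w_j-v_j\| .
\]
Thus $\|w_j-v_j\|^2\le12r_j+(\sigma_j\|V\|+r_j)^2$. Take expectations and use $r_j\le1$.
\end{proof}

\subsection{Rounding and Generalization}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Choose $q$ so that every $u\in U$ has an $\alpha$-rounding $p$ with $\KL(p\|q)\le\kappa$. Let $\Lambda=\kappa/\alpha^2$, and let $p_u$ minimize
\[
\Psi_u(p)=\KL(p\|q)+\Lambda\|\mu(p)-u\|^2\qquad\text{over }p\in\cR .
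\]
The second moment bound makes the convex set $\cR$ weakly compact and makes $\mu$ continuous on it. Since $\KL$ is lower semicontinuous and strictly convex, the minimizer exists and is unique. We have $\Psi_u(p_u)\le2\kappa$, so $\|\mu(p_u)-u\|\le\sqrt2\,\alpha$.

We now follow the proof of the Pythagorean inequality of \citet{csiszar}. Take $p\in\cR$ with $\Psi_u(p)<\infty$, and let $p^t=(1-t)p_u+tp$. Then
\[
(1-t)\Psi_u(p_u)+t\Psi_u(p)-\Psi_u(p^t)
=(1-t)\KL(p_u\|p^t)+t\,\KL(p\|p^t)+\Lambda t(1-t)\|\mu(p)-\mu(p_u)\|^2 .
\]
Use $\Psi_u(p^t)\ge\Psi_u(p_u)$, divide by $t$, and let $t\downarrow0$. Lower semicontinuity yields
\[
\Psi_u(p)-\Psi_u(p_u)\ge\KL(p\|p_u)+\Lambda\|\mu(p)-\mu(p_u)\|^2 .
\]
Apply this with $p=p_{u'}$, and add the same inequality with $u$ and $u'$ exchanged. With $h=\mu(p_u)-\mu(p_{u'})$, we get
\[
\KL(p_u\|p_{u'})\le2\Lambda\big(\ip h{u-u'}-\|h\|^2\big)\le\tfrac\Lambda2\|u-u'\|^2 .\qedhere
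\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Let $F_T$ be the empirical loss and $\hat u=\hat u(T)$. The two optimality conditions and the monotonicity of $\nabla F_T$ give
\[
\alpha\|\hat u-u_*\|^2\le\ip{\nabla F(u_*)-\nabla F_T(\hat u)}{\hat u-u_*}\le\ip{\nabla F(u_*)-\nabla F_T(u_*)}{\hat u-u_*}.
\]
The claim follows from $\E\|\nabla F(u_*)-\nabla F_T(u_*)\|^2\le1/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
Let $p$ be the rounding. For a unit vector $\theta$, Cauchy--Schwarz gives
\[
\ip\theta{\mu(\hat p)-\mu(p)}^2\le2\,\TV(\hat p,p)\int\ip\theta w^2\,d(\hat p+p)=O(\alpha^2).
\]
So $\|\mu(\hat p)-u_*\|=O(\alpha)$. Averaging reduces the covariance to $O(\alpha^2)I$, and therefore $v=\hat w-u_*$ satisfies $\E vv^\top\preceq O(\alpha^2)I$. Now take expectations in
\[
\max\{\err(\hat w),0\}\le\alpha/2+|\ip{\nabla F(u_*)}v|+\tfrac12v^\top Hv .\qedhere
\]
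\end{proof}

\subsection{Differential Privacy}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Write $b_j=A2^{-j}$. Then $b_j>\zeta^2/2$ for $j\le J$, and $b_J\le\zeta^2$.

\emph{Privacy.} A clipped value is $1$-Lipschitz in the center of the clipping interval. Changing one sample changes at most one block at each level. Since $n_0\ge2^J$, we have $m_j\ge n_0/2^{j+1}$. By induction on the level, $L_J(w)$ changes by at most
\[
\sum_{j=1}^J\frac{2a_j}{m_j}\le\frac{24J^2A}{\zeta^2n_0}\le\frac\epsilon2
\]
for every $w$. Both $\nu$ and its total mass change by a factor of at most $e^{\epsilon/2}$, which proves $\epsilon$-DP.

\emph{An upper bound on $\nu$.} Let $\bar f_j$ be the average of the densities $f_{\hat u(T_{j,b})}$, and let $\bar f_0=1$. We have $a_j\ge3J$, so $e^{-a_j}\le2^{-J}\le\zeta^2$. Clipping sends a number $y$ to at most $\max\{y,L_{j-1}-a_j\}$. Jensen's inequality therefore gives $e^{L_j}\le\bar f_j+\zeta^2e^{L_{j-1}}$, and hence
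\[
\max\{e^{L_J},\zeta\}\le\zeta\bar f_0+\sum_{j=0}^J\zeta^{2(J-j)}\bar f_j .
\]
Each $\bar f_j\,p_0$ belongs to $\cR$, and the coefficients sum to at most $1+2\zeta$. For every dataset, the total mass $|\nu|$ and the second moment thus satisfy
\begin{equation}\label{eq:dom}
\zeta\le|\nu|\le1+2\zeta,\qquad\int ww^\top d\nu\preceq128I .
\end{equation}

\emph{A lower bound on $\nu$.} Draw $w\sim p_{u_*}$ independently of the data. Put $L_*=\ln f_{u_*}(w)$ and
\[
D_0=|L_*|,\qquad D_j=\frac1{m_j}\sum_b\big|\ln f_{\hat u(T_{j,b})}(w)-L_*\big| .
\]
Proposition~\ref{prop:stable} and Lemma~\ref{lem:erm} give $\KL(p_{u_*}\|p_0)\le b_0$ and $\E\,\KL(p_{u_*}\|p_{\hat u(T_{j,b})})\le b_j$. For any $p\ll p'$, the negative part of $\ln(dp/dp')$ has $p$-mean at most $\TV(p,p')$. So Pinsker's inequality gives
\[
\E_p|\ln(dp/dp')|\le\KL(p\|p')+\sqrt{2\,\KL(p\|p')} .
\]
It follows that $\E D_j\le b_j+\sqrt{2b_j}\le3b_j/\zeta$ for $0\le j\le J$.

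Since $a_{j+1}=3Jb_j/\zeta^2$, Markov's inequality shows that with probability at least $1-\zeta$ we have $D_j\le a_{j+1}$ for all $j<J$. On this event, $|L_j(w)-L_*|\le D_j$ for all $j\le J$. Indeed, this holds for $j=0$. If it holds for $j<J$, then $L_*$ lies in the next clipping interval, so clipping cannot increase the distance to $L_*$, and it holds for $j+1$.

Let $\Delta=\int(f_{u_*}-e^{L_J})_+\,dp_0$. Then
\[
\E\Delta=\E\big(1-e^{L_J(w)-L_*}\big)_+\le\zeta+\E D_J\le4\zeta .
\]

\emph{Normalization.} By \eqref{eq:dom}, $\TV(\nu/|\nu|,p_{u_*})\le\Delta+2\zeta$. Averaging over the data gives $\TV(\hat p,p_{u_*})\le6\zeta$. Also $|\nu|\ge\max\{\zeta,1-\Delta\}$, so
\[
\E|\nu|^{-1}\le2+P(\Delta>1/2)/\zeta\le10 .
\]
Together with \eqref{eq:dom}, this gives the second moment bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
For $u\in U$, give the set $\{(i,t):u_i^2/4<t\le u_i^2\}$ Lebesgue measure in $t$. Let $p_u$ be its image under $(i,t)\mapsto e_i/\sqrt t$, with the remaining mass placed at $0$. Integration gives $\mu(p_u)=u$ and $\E_{p_u}ww^\top\preceq(\ln4)I$. Moreover,
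\[
\textstyle\TV(p_u,p_{u'})\le\frac54\sum_i|u_i^2-u_i'^2|\le\frac52\|u-u'\| .
\]
Any family of laws with densities with respect to one $\sigma$-finite measure has a joint realization $(W_u)$ with $P(W_u\ne W_{u'})\le2\,\TV(p_u,p_{u'})$ \citep{as}. Draw one independently of the data.

Truncated Laplace noise of magnitude at most $h=O(\ln(1/\delta)/\epsilon)$ makes a statistic of sensitivity one $(\epsilon,\delta)$-DP \citep{gdgk}. Take $N=8\lceil h\rceil+16$ blocks $T_b$ of size $\lceil\alpha^{-6}\rceil$. Add this noise to the count of the most frequent value among the $W_{\hat u(T_b)}$. Release that value if the noisy count is at least $3N/4$, and release $0$ otherwise. If the test can pass on either of two neighboring datasets, the count exceeds $N/2+1$ there, so both have the same most frequent value. Hence the release is $(\epsilon,\delta)$-DP.

By Lemma~\ref{lem:erm}, each block disagrees with $W_{u_*}$ with probability at most $5\alpha^2$. So with probability at least $1-40\alpha^2$, at least $7N/8$ blocks agree with it, and the output is $W_{u_*}$. The output $w$ always satisfies $ww^\top\preceq\frac2N\sum_bW_{\hat u(T_b)}W_{\hat u(T_b)}^\top$, so $\E ww^\top\preceq3I$. Apply Lemma~\ref{lem:average} to independent runs on disjoint data.
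\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $M'=\frac78M+\frac1{8d}I$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $\theta_i$. Let $\xi=\sum_i\pm\sqrt{\lambda_i}\,\theta_i$ with independent uniform signs, so that $\|\xi\|\le1$. Define $\cD$ by taking $x=g$ or $x=\xi$ with equal probability, and $b=\ip ux$.

Put $\chi(a)=\ln\frac{1+e^a}2=\frac a2+\ln\cosh\frac a2$. For $v=w-u$, the symmetry of $\xi$ gives
\[
2\big(F(w)-F(u)\big)=\chi(\ip gv)+\E\ln\cosh\big(\ip\xi v/2\big).
\]
The first term is at least $\max\{\ip gv/2,-\ln2\}$. By Khintchine's inequality, $\E|\ip\xi v|\ge\sqrt{v^\top M'v/2}$, so the second is at least $\max\{0,\sqrt{v^\top M'v/8}-\ln2\}$.

For the output $w$ of the algorithm, $F(w)-F(u)$ is at least $-1/2$ and has mean at most $\alpha$. By Markov's inequality it is at most $2\alpha$ with probability at least $\alpha/(\frac12+2\alpha)\ge\alpha$. This also holds on some fixed input. On this event, $\ip gv\le8\alpha$ and
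\[
\sqrt{v^\top M'v}\le\sqrt8\,(2\ln2+4\alpha)<4.25 .
\]
Since $u^\top M'u\le1$, we get $w^\top M'w\le28$. This implies $w^\top Mw\le32$ and $\|w\|^2\le224d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\rho=\frac14\sqrt{\omega/(n\epsilon)}$, which is small when $C$ is large. Let $N=\lceil\omega^2/\rho^2\rceil$ and
\[
\cP=\{(t,x)\in\R\times\R^N:2|t|+\rho\|x\|\le1\}.
\]
Points of the core satisfy $|t|\le\frac12$ and $\|x\|\le\rho$, so its width is at most $\frac12+\rho\sqrt N\le2\omega$.

Draw a uniform unit vector $\theta\in\R^N$. Let the loss be $-\ip\theta x$ with probability $\rho$, and $-t$ otherwise. The point $(\frac12-\frac\rho4,\frac\theta2)\in U$ has $F\le-\frac{1-\rho}2-\frac\rho4$. Every $(t,x)\in\cP$ has
\[
F(t,x)\ge-\tfrac{1-\rho}2+\rho\big(\tfrac{1-\rho}2\|x\|-\ip\theta x\big)\ge-\tfrac{1-\rho}2-\mathbf 1_{E_\theta},
\qquad E_\theta=\{\ip\theta x>\|x\|/4\}.
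\]
So the expected error is at least $\rho/4-P(E_\theta)$.

On the dataset whose losses are all $-t$, the output is independent of $\theta$, and $E_\theta$ has probability at most $e^{-N/32}$. Except with probability $e^{-n\rho/3}$, the sample differs from this dataset in at most $2n\rho$ items. Since $(2n\rho\epsilon)^2\le N/64$, inequality \eqref{eq:group} and Jensen's inequality give $P(E_\theta)\le e^{-n\rho/3}+e^{-N/128}$. We have $n\rho\ge1/(16\rho)$ and $N\ge\rho^{-2}$, so this is at most $\rho/8$ for small $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let every sample have the same loss $\ip gw$. Choose the $g_i$ independently, equal to $-1/\sqrt d$ with probability $1/10$ and to $1/\sqrt d$ otherwise. With $\Gamma=\sum_t\sigma_t^{-2}$, the observations have a sufficient statistic $g+Z/\sqrt\Gamma$. The log likelihood ratio for the sign of $g_i$ is at most $2\Gamma/d+2\sqrt{\Gamma/d}\,|Z_i|$ in absolute value. For small $c$, with probability at least $0.99$ this is at most $\ln2$ for all $i$.

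In that case each $g_i$ is negative with posterior probability at most $1/5$. For $w\ge0$, the inequality $\ip gw<0$ requires more than half of $\|w\|_1$ to lie on the negative coordinates of $g$. By Markov's inequality this has posterior probability at most $2/5$. On the other hand, with probability at least $0.99$ there are at least $d/16$ negative coordinates, and then $\min_UF\le-1/4$. So the error is at least $1/4$ with probability at least $0.58$ on average over $g$, and hence for some $g$.
\end{proof}

\subsection{Rounding Dimensions of the Examples}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
\emph{Upper bounds.} Theorem~\ref{thm:sgd} with $\epsilon=1$ and Theorem~\ref{thm:char}(b) give $\rdim_\alpha=O((1+\omega^2)/\alpha^4)$ for every $\cP$. This covers the ball. For the box, round each $u_i$ independently and without bias to $\pm R$. The second moment is at most $2I$, and the divergence from the uniform law on the vertices is at most $\sum_iu_i^2/R^2\le1/R^2$.

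For the other four sets, let $R$ be the radius, with $R=\infty$ for the cones. By the coordinate, spectral or singular value decomposition, every $u\in U$ has the form $\sum_i\lambda_ia_i$, where $\lambda_i\ge0$, $\sum_i\lambda_i\le R$, and the $a_i$ are orthonormal atoms. Here an atom is a coordinate vector or rank one matrix $a$ of unit norm, with a sign such that $ta\in\cP$ for $0\le t\le R$.

Discard the terms with $\lambda_i<\alpha/\sqrt d$, where $d$ is the ambient dimension. For the others put
\[
\pi_i=\alpha\lambda_i^2+(1-\alpha)\lambda_i/R,\qquad t_i=(1-\alpha)\lambda_i/\pi_i\le R':=\min\{R,\sqrt d/\alpha^2\}.
\]
Draw $t_ia_i$ with probability $\pi_i$, and $0$ with the remaining probability. This draw has mean within $2\alpha$ of $u$ and second moment at most $I/\alpha$. The average of $\lceil1/\alpha\rceil$ independent draws has second moment at most $2I$.

Before averaging, move each draw to a fixed $\alpha$-net $\mathcal N\subset\cP$ of the set $\{ta:a\text{ an atom},\ 0\le t\le R'\}$. The result is a $3\alpha$-rounding supported on a fixed set of at most $|\mathcal N|^{\lceil1/\alpha\rceil}$ points. Taking $q$ uniform on that set gives $\rdim_{3\alpha}\le\lceil1/\alpha\rceil\ln|\mathcal N|$. We may take $\ln|\mathcal N|=O(\ln(d/\alpha))$ for coordinate vectors and $\ln|\mathcal N|=O(k\ln(k/\alpha))$ for rank one matrices.

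\emph{Lower bounds.} Suppose a random pair $(u,g)\in U\times B$ always has $\ip gu\ge1/4$, and $P(\ip gw>1/8)\le e^{-h}$ for every fixed $w\in\cP$. We claim that
\[
\rdim_\alpha\ge2^{-14}h-\ln2 .
\]
Given $q$, some value of $(u,g)$ has $q(E)\le e^{-h}$, where $E=\{w\in\cP:\ip gw>1/8\}$. Under an $\alpha$-rounding $p$ of $u$, the variable $(\ip gw-1/8)_+$ has mean at least $1/16$ and second moment at most $64$. So $p(E)\ge2^{-14}$ by Cauchy--Schwarz. The claim follows from $\KL(p\|q)\ge p(E)\ln(1/q(E))-\ln2$.

It remains to choose the pair.
\begin{itemize}
\item For the ball, let $g=u$ be uniform on the unit sphere. Then $h=d/(128R^2)$.
\item For the box, let $\xi$ have uniform signs on the first $s=\lfloor1/R^2\rfloor$ coordinates and vanish elsewhere. Take $u=R\xi$ and $g=\xi/\sqrt s$. Hoeffding's inequality gives $h=1/(128R^2)$.
\item For the orthant, take $u=e_i$ and $g=(e_i-\mathbf 1/\sqrt d)/2$ with $i$ uniform. At most $\sqrt d$ coordinates of $w$ exceed $\|w\|_1/\sqrt d$, so $h=\frac12\ln d$.
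\item For the semidefinite cone, work in a corner of size $2s$, where $s=\lfloor k/2\rfloor$. Let $Q$ be a uniformly random projection of rank $s$, and take $u=Q/\sqrt s$ and $g=(4Q-3I)/\sqrt{10s}$. For $W\succeq0$, the inequality $\ip gW>0$ requires $\trace(QW)/\trace(W)>3/4$. This ratio is a convex combination of $\mathrm{Beta}(s/2,s/2)$ variables. Each has mean $1/2$ and is sub-Gaussian with variance proxy $O(1/s)$, and by Jensen's inequality so is the combination. Hence $h=\Omega(k)$.\qedhere
\end{itemize}
\end{proof}

\section{Conclusion}

Trace bounds extend to constrained private learning at a price set by the geometry of the constraint. A single pass algorithm with Gaussian noise pays for the width of the core. The best algorithm pays for the rounding dimension, which can be exponentially smaller.

The characterization has three limits. It is not sharp in the accuracy, and Algorithm~\ref{alg:sample} is not claimed to be efficient. Under CDP it locates the sample complexity only between the square root and the first power of the rounding dimension. Finally, it does not characterize $(\epsilon,\delta)$-DP: the upper bounds apply there, but Proposition~\ref{prop:approx} shows that still fewer samples can suffice.

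\end{document}
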